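# SENSITIVITY OF BANG-BANG TYPE OPTIMAL CONTROLS TO SMALL NOISE: ASYMPTOTIC SERIES AT SIMPLE SWITCHINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a control-affine problem with a terminal cost and box constraints, perturbed by white noise of intensity $\varepsilon$. The unperturbed problem is assumed to have a unique optimal control, which is strictly bang-bang, switches one component at a time, and satisfies the second-order condition in its switching points. The diffusion coefficient is smooth and Lipschitz, and may degenerate in any way. We prove that the optimal value has a complete asymptotic series in integer powers of $\varepsilon$, and we construct series for the switching surfaces which characterize nearly optimal controls to every order (Theorem 1). This carries Fleming's small-noise expansion over to a case where neither the Hamiltonian nor the deterministic value function is smooth. Optimizing only over (random) switching points loses an explicit amount of order $\varepsilon^2$, which is positive when the noise is transversal to a switching surface (Theorem 2). For nondegenerate, transversal noise, the exact optimal feedback has a single switching surface near each deterministic one (Theorem 3). An example with a double switching point has a term $\varepsilon^{3/2}$, so simplicity of the switchings cannot be omitted.

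**Keywords:** stability in optimal control, bang-bang control, solution structure, small noise, boundary layer, sensitivity differentials

## 1. Introduction

The stability theory of bang-bang controls rests on a reduction to finitely many variables. Under the strict bang-bang property, a second-order condition in the switching points implies strong local optimality (Agrachev *et al.*, 2002). The switching points then depend differentiably on parameters (Kim and Maurer, 2003), and Felgenhauer (2004) calculated their sensitivity differentials for semilinear systems. Later work covers double switchings (Poggiolini and Spadini, 2010), metric regularity (Domínguez Corella *et al.*, 2025) and more general broken extremals (Osmolovskii and Maurer, 2012; Agrachev and Motta, 2026).

In that theory the perturbation is deterministic. Sensitivity differentials are meant, however, to correct a running process for disturbances which are not known in advance. This raises three questions for a system driven by small noise. Are there sensitivity differentials with respect to the noise intensity? How good is the deterministic feedback? Does the reduction to switching points remain exact?

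For regular problems, Fleming (1971) and Fleming and Souganidis (1986) expanded the value function in powers of the noise intensity. They work with a smooth Hamiltonian, in regions where the deterministic value function is smooth. Both properties fail at a switching. The Hessian of the value function jumps, and the usual recursion for the second coefficient contains a Dirac measure. Linear bang-bang problems were studied by a perturbation method in (Dorato *et al.*, 1967). Scalar problems are treated, e.g., in (Beneš *et al.*, 1980; Miao, 2026). We know of no earlier proof of a complete expansion along a bang-bang trajectory.

We answer the three questions under the strict bang-bang and second-order conditions of (Felgenhauer, 2004), together with uniqueness of the global optimum and simplicity of the switchings. The construction uses the boundary layer method of Vishik and Lyusternik (1957). The main difficulty is that the width of the layer is proportional to the diffusion across the switching surface, which may vanish on an arbitrary closed set. The layer profiles are then singular. We show that their boundary values are nevertheless smooth, because they solve a closed system of moment equations. The series are asymptotic, and we make no claim about convergence.

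Section 2 states the assumptions, and Section 3 describes the deterministic feedback. The series are constructed in Section 4. Section 5 contains the three theorems, and Section 6 the example with a double switching.

## 2. Problem and Regularity Conditions

For $0\le\varepsilon\le1$, consider the problem

$$\min J^\varepsilon(u)=\mathbb E\,k(X(T)) \tag{1}$$

subject to

$$dX=\big(f(t,X)+B(t,X)u\big)dt+\sqrt\varepsilon\,G(t,X)\,dW,\quad X(0)=a\in\mathbb R^n, \tag{2}$$

$$|u_j(t)|\le1,\quad j=1,\dots,m. \tag{3}$$

All data are of class $C^\infty$. The functions $f,B,G$ are Lipschitz in $x$, uniformly in $t$, and $k$ has polynomial growth. No rank condition is imposed on $G$. A control is a progressively measurable process on a filtered probability space carrying the Brownian motion $W$. The optimal value for the initial point $(t,x)$ is denoted by $V^\varepsilon(t,x)$. The semilinear problem of (Felgenhauer, 2004) corresponds to $\varepsilon=0$, $B=B(t)$, $k(x)=\frac12|x-b|^2$.

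All moments of $\sup|X|$ are bounded, uniformly over controls and bounded initial data. Hence $w=\sqrt\varepsilon\int G\,dW$ satisfies

$$\mathbb P(\sup|w|>\delta)=O(\varepsilon^N)\quad\text{for all }\delta>0\text{ and all }N. \tag{4}$$

The assumptions concern only the deterministic problem.

**Assumption 1.** (uniqueness) For $\varepsilon=0$, the problem has exactly one globally optimal control $u^0$.

Let $x^0$ be its trajectory and $H=p^T(f+Bu)$. The adjoint satisfies $\dot p=-\nabla_xH$, $p(T)=\nabla k(x^0(T))$. With $\sigma=B^Tp$, we have $u^0=-\operatorname{sign}\sigma$.

**Assumption 2.** (strict bang-bang property, simple switchings) The components of $\sigma$ vanish only at points $0<t_1<\dots<t_\ell<T$. At $t_s$ exactly one component $j=j(s)$ vanishes, and $\dot\sigma_j(t_s)\ne0$.

Put $t_0=0$ and $t_{\ell+1}=T$, and let $u^s$ be the value of $u^0$ on $(t_s,t_{s+1})$. For $\Sigma=(\tau_1,\dots,\tau_\ell)$, let $\phi(\Sigma)$ be the deterministic cost of the control which passes from $u^{s-1}$ to $u^s$ at $\tau_s$.

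**Assumption 3.** (second-order condition) $\nabla^2\phi(t_1,\dots,t_\ell)\succ0$.

We write $\nabla=\nabla_x$ and

$$F_s=f+Bu^s,\quad L_s=\partial_t+F_s\cdot\nabla,\quad \mathcal A=\tfrac12\operatorname{tr}(GG^T\nabla^2),\quad \mathcal L_s=L_s+\varepsilon\mathcal A,$$

$$\mathcal T_R=\{(t,x):0\le t\le T,\ |x-x^0(t)|\le R\}.$$

Constants $C$ may depend on the order $N$ of the expansion. They do not depend on $\varepsilon$, the control or the initial point.

## 3. Optimization of Switching Points

We recall the field of broken extremals (cf. Noble and Schättler, 2002), in the form needed below.

Start at a point $(t,x)$ near the $s$-th arc of the graph of $x^0$. Follow $F_s,\dots,F_\ell$, and minimize the cost locally over $\tau_{s+1},\dots,\tau_\ell$. By Assumption 3 and the Implicit Function Theorem, the minimum $U^s_0(t,x)$ is smooth near the closed arc. (Flows are run backwards where necessary.) We have $L_sU_0^s=0$, and $\nabla U_0^s=p$ on the arc.

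Near $(t_s,x^0(t_s))$ put

$$S=L_{s-1}U_0^s=(F_{s-1}-F_s)\cdot\nabla U_0^s.$$

The function $U_0^{s-1}$ is the local minimum of $U_0^s$ along the trajectories of $F_{s-1}$. At the switching point, therefore, $S=0$ and

$$D_s:=L_sS=2|\dot\sigma_{j(s)}(t_s)|>0,\qquad \Delta_s:=L_{s-1}S>0 .$$

Indeed, $\Delta_s$ is a Schur complement in a principal submatrix of $\nabla^2\phi$. Thus the *switching surface* $\Gamma_s=\{S=0\}$ is smooth, and both fields cross it in the same direction. With $v_s=\nabla S(t_s,x^0(t_s))$, the vector $-v_s/\Delta_s$ is the sensitivity differential of the $s$-th switching point with respect to the state just before the switching.

Introduce coordinates $(y,z)$, with $y\in\Gamma_s$, such that $\Gamma_s=\{z=0\}$ and $L_s=\partial_z$. On $\Gamma_s$ define

$$D=\partial_zS,\qquad c=L_{s-1}z,\qquad \alpha_0=\tfrac12|G^T\nabla z|^2.$$

At the switching point,

$$D=D_s,\qquad c=\Delta_s/D_s,\qquad \alpha_0=|G^Tv_s|^2/(2D_s^2). \tag{5}$$

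The difference $E_0=U_0^{s-1}-U_0^s$ is nonpositive and vanishes on $\Gamma_s$. Since $L_{s-1}E_0=-S$, we obtain

$$E_0=\tfrac12\kappa_0z^2+O(z^3),\qquad \kappa_0=-D/c<0. \tag{6}$$

Consequently, on $\Gamma_s$,

$$\partial_z\big((F_{s-1}-F_s)\cdot\nabla U_0^{s-1}\big)=D+(c-1)\kappa_0=D/c>0. \tag{7}$$

The Hessian $P(t)=\nabla^2U_0^s(t,x^0(t))$, $t_s<t<t_{s+1}$, solves the familiar system (cf. Osmolovskii and Maurer, 2012)

$$\dot P+A^TP+PA+\nabla_x^2H=0,\quad P(T)=\nabla^2k,\quad P(t_s-)=P(t_s+)-v_sv_s^T/\Delta_s,$$

where $A=\nabla F_s$.

We now fix neighborhoods, independently of $N$. Each $U_0^s$ is considered on a union of trajectory segments of $F_s$ which meet $\Gamma_{s+1}$, or $\{t=T\}$ if $s=\ell$. These domains are chosen backwards in $s$, so that the piece of $\Gamma_s$ in use lies in the domain of $U_0^s$.

Around each switching point take small $(y,z)$-boxes $\mathcal O'_s\Subset\mathcal O_s$, with the $\mathcal O_s$ disjoint and away from $t=0,T$. Take $\chi_s\in C_c^\infty(\mathcal O_s)$ equal to $1$ on $\mathcal O_s'$. Choose $\delta>0$ so small that, for all small $R$, the part of $\mathcal T_R$ with $|t-t_s|\le\delta$ lies in $\mathcal O'_s$. For small $R$, the coordinate $|z|$ is bounded away from zero on the rest of $\mathcal T_R\cap\mathcal O_s$.

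**Lemma 1.** *For small $R$, $V^0=U_0^s$ on the part of $\mathcal T_R$ between $\Gamma_s$ and $\Gamma_{s+1}$.*

*Proof.* By (6), the functions $U_0^s$ join to a $C^{1,1}$ function $U$ on a tube. By (7), $D>0$ and Assumption 2, we have $-\operatorname{sign}(B^T\nabla U)=u^s$ between $\Gamma_s$ and $\Gamma_{s+1}$. Thus $U$ is nondecreasing along all trajectories in the tube, and constant along those of this feedback.

By transversality, feedback trajectories which start close to the graph of $x^0$ stay in the tube. So do optimal trajectories. Otherwise, weak* compactness of the controls would give an optimal trajectory which leaves the graph, contrary to Assumption 1. Hence $V^0=U$ on a smaller tube. ∎

Fix such an $R$.

**Lemma 2.** *There are $r\in(0,R)$ and $\rho>0$ with the following property. Let $x(t')=x+\int_t^{t'}(f+Bu)\,dt''+w(t')$, where $(t,x)\in\mathcal T_r$ and $\sup|w|\le\rho$. If $|x(t')-x^0(t')|=R$ for some $t'$, then*

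$$\min\{V^0(t',x(t')),\ k(x(T))\}\ge V^0(t,x)+3\rho .$$

*Proof.* Otherwise let $r,\rho\to0$ and pass to a limit, using the continuity of $V^0$. We obtain an unperturbed trajectory which starts on the graph of $x^0$ and leaves it with $V^0$ constant. It can be completed to a second optimal trajectory from $(0,a)$. ∎

## 4. Construction of the Series

### 4.1. The boundary layer

After a switching, the noise may push the state back across the switching surface. This produces a layer on the outgoing side.

Fix $s$, write $\Gamma=\Gamma_s$, and let $\vartheta$ be a small smooth function on $\Gamma$. In the coordinates $y$ and $\zeta=z-\vartheta(y)$ we have $L_s=\partial_\zeta$ and

$$\mathcal A=|g|^2\partial_\zeta^2+2\sum_i(g\cdot g^i)\,\partial_{y_i}\partial_\zeta+\beta\,\partial_\zeta+\mathcal A'. \tag{8}$$

Here $g=G^T\nabla\zeta/\sqrt2$, $g^i=G^T\nabla y_i/\sqrt2$, and $\mathcal A'$ contains only $y$-derivatives. Put

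$$\alpha(y)=|g(y,0)|^2,\qquad \eta=\zeta/(\varepsilon\alpha).$$

Where $\alpha=0$, we read $e^{-\eta}$ as zero. For $\vartheta=0$ we have $\alpha=\alpha_0$.

The next lemma constructs a decaying approximate solution of $\mathcal L_sh=0$ with a prescribed *second* normal derivative $\kappa$.

**Lemma 3.** *For smooth $\vartheta,\kappa$ on $\Gamma$ there are formal series*

$$K=\varepsilon^2\sum_{i\ge0}\varepsilon^iK_i,\qquad Q=\varepsilon\sum_{i\ge0}\varepsilon^iQ_i,\qquad K_0=\alpha^2\kappa,\quad Q_0=-\alpha\kappa,$$

*with the following properties.*

*(a) $K_i$ and $Q_i$ are linear differential expressions in $\kappa$. Their coefficients are smooth functions of $y$ and of finitely many derivatives of $\vartheta$.*

*(b) At $\zeta=0$,*

$$Q+\varepsilon\Big(\alpha\kappa+2\sum_i(g\cdot g^i)\partial_{y_i}Q+\beta Q+\mathcal A'K\Big)=0. \tag{9}$$

*(c) For each $N$ there is a $C^{1,1}$ function $h^N$ on $\{\zeta\ge0\}$ such that*

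$$h^N|_{\zeta=0}=\varepsilon^2\sum_{i\le N}\varepsilon^iK_i,\qquad \partial_\zeta h^N|_{\zeta=0}=\varepsilon\sum_{i\le N}\varepsilon^iQ_i,$$

*and, almost everywhere,*

$$|\mathcal L_sh^N|\le C\varepsilon^{N+2},\qquad \partial_\zeta^2h^N=\kappa e^{-\eta}+O(\varepsilon).$$

*The function and its other derivatives of order at most two are $O(\varepsilon)$. For $\zeta$ bounded away from zero, all derivatives of order at most two are smaller than any power of $\varepsilon$. The estimates are uniform for $\vartheta,\kappa$ in bounded subsets of $C^\infty$.*

*Proof. Step 1: the profiles.* We work first on $\{\alpha>0\}$. Let $\mathcal S^\mu$ consist of the finite sums of terms

$$\varphi(y)\,g(y,0)^\nu\,\alpha^{-l},\qquad |\nu|-2l\ge\mu,$$

where $\varphi$ is smooth on all of $\Gamma$, $\nu$ is a multi-index and $l\ge0$. Such functions are $O(\alpha^{\mu/2})$. Differentiation maps $\mathcal S^\mu$ into $\mathcal S^{\mu-1}$.

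Let $\mathcal H^\mu$ consist of the products of $e^{-\eta}$ with polynomials in $\eta$ having coefficients in $\mathcal S^\mu$. A $y_i$-derivative at fixed $\zeta$ acts as

$$\partial_{y_i}-(\partial_{y_i}\alpha/\alpha)\,\eta\,\partial_\eta,$$

so it maps $\mathcal H^\mu$ into $\mathcal H^{\mu-1}$. Further, $\partial_\zeta=(\varepsilon\alpha)^{-1}\partial_\eta$.

Substitute $\zeta=\varepsilon\alpha\eta$ in (8) and expand the coefficients by Taylor's formula. This gives

$$\varepsilon\alpha\,\mathcal L_s=\partial_\eta+\partial_\eta^2+\sum_{i\ge1}\varepsilon^i\mathcal D_i .$$

Each $\mathcal D_i$ maps $\mathcal H^4$ into itself, as we check for the four terms of (8).

- The first term gives $\alpha^{-1}|g(y,\varepsilon\alpha\eta)|^2\partial_\eta^2$. For $i\ge1$, its $i$-th Taylor coefficient is a smooth multiple of $\alpha^{i-1}\eta^i$.
- In the mixed term, the $y$-derivative lowers $\mu$ by one. The factor $g(y,0)\in\mathcal S^1$ compensates for this, and the higher Taylor terms contain a factor $\alpha$.
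- The third term gives $\varepsilon\beta\partial_\eta$.
- The last term gives $\varepsilon^2\alpha\mathcal A'$, where $\alpha$ compensates for two derivatives.

The same count bounds the Taylor remainders.

The operator $\partial_\eta+\partial_\eta^2$ maps the polynomial multiples of $e^{-\eta}$ onto themselves, and its kernel is spanned by $e^{-\eta}$. We can therefore define $h_i\in\mathcal H^4$ by $h_0=\alpha^2\kappa e^{-\eta}$ and

$$(\partial_\eta+\partial_\eta^2)h_i=-\sum_{l<i}\mathcal D_{i-l}h_l,\qquad \partial_\eta^2h_i|_{\eta=0}=0\quad(i\ge1).$$

Put $h^N=\varepsilon^2\sum_{i\le N}\varepsilon^ih_i$. Then $\varepsilon\alpha\mathcal L_sh^N=O(\varepsilon^{N+3}\alpha^2)$.

We have $|h^N|\le C\varepsilon^2\alpha^2e^{-\eta/2}$. Each $y$-derivative multiplies this bound by $C\alpha^{-1/2}$, and each $\zeta$-derivative by $C(\varepsilon\alpha)^{-1}$. So $h^N$ and its gradient tend to zero with $\alpha$, while its Hessian stays bounded. The extension by zero to $\{\alpha=0\}$ is thus $C^{1,1}$ and satisfies the estimates in (c).

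*Step 2: smoothness of the boundary values.* Define

$$I_{-3}v=\partial_\zeta^2v|_{0},\quad I_{-2}v=-\partial_\zeta v|_0,\quad I_{-1}v=v|_0,\quad I_iv=\int_0^\infty\frac{\zeta^i}{i!}\,v\,d\zeta\quad(i\ge0).$$

These functionals commute with $y$-derivatives. Moreover, $I_i\partial_\zeta=-I_{i-1}$ for $i\ge-2$, and $I_i(\zeta v)=(i+1)I_{i+1}v$ for $i\ge-1$.

Let $h=\varepsilon^2\sum\varepsilon^ih_i$ and $m_i=I_ih$. On $\{\alpha>0\}$, $m_i$ is a formal series of order at least $\varepsilon^{i+3}$, and $m_{-3}=\kappa$. Apply $I_i$ to the formal identity $\mathcal L_sh=0$, with the coefficients of $\mathcal A$ expanded in $\zeta$. We obtain

$$m_{i-1}=\varepsilon\sum_{l\ge i-2}\mathcal R_{il}\,m_l,\qquad i\ge-1. \tag{10}$$

The $\mathcal R_{il}$ are differential operators in $y$, whose coefficients are constant multiples of Taylor coefficients from (8). *They contain no negative power of $\alpha$.*

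Given $m_{-3}=\kappa$, system (10) has a unique solution with $m_i$ of order at least $\varepsilon^{i+3}$. Indeed, each coefficient is a finite expression in coefficients of the preceding power of $\varepsilon$. This recursion makes sense on all of $\Gamma$, and we use it to define $K=m_{-1}$ and $Q=-m_{-2}$ there. Then (a) holds, and (9) is the equation with $i=-1$.

By uniqueness, $K$ and $Q$ are the boundary values of $h$ and $\partial_\zeta h$ on $\{\alpha>0\}$. On the boundary of this set their coefficients vanish, by continuity and Step 1. They also vanish in the interior of $\{\alpha=0\}$, since $\kappa$ enters (10) only through $\alpha\kappa$. This proves the boundary conditions in (c). ∎

### 4.2. Matching

We look for formal series $U^s=\sum_{i\ge0}\varepsilon^iU_i^s$ with $\mathcal L_sU^s=0$, that is,

$$L_sU_i^s=-\mathcal AU^s_{i-1},\qquad U_i^\ell(T,\cdot)=0\quad(i\ge1). \tag{11}$$

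On each $\Gamma_s$ we also look for a displacement $\vartheta=\sum_{i\ge1}\varepsilon^i\vartheta_i$, whose index $s$ is suppressed. With $E=U^{s-1}-U^s$ and $\kappa=\partial_z^2E(y,\vartheta(y))$, we require

$$E(y,\vartheta(y))=K[\vartheta,\kappa],\qquad \partial_zE(y,\vartheta(y))=Q[\vartheta,\kappa]. \tag{12}$$

Suppose that $U^s$ is known. At order zero, (12) holds by (6). At order $i\ge1$ it prescribes the two functions

$$E_i(y,0)\qquad\text{and}\qquad \partial_zE_i(y,0)+\kappa_0\vartheta_i$$

in terms of coefficients of lower order. The prescribed values are smooth by Lemma 3(a). The first one gives the data on $\Gamma_s$ for the transport equation (11), and so determines $U_i^{s-1}$. The second one then determines $\vartheta_i$, because $\kappa_0\neq0$. Hence all coefficients exist and are smooth on fixed domains.

For $i=1$, the conditions on $\Gamma_s$ read

$$E_1=0,\qquad \partial_zE_1+\kappa_0\vartheta_1=-\alpha_0\kappa_0. \tag{13}$$

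Put $S_1=(F_{s-1}-F_s)\cdot\nabla U_1^s$. By (11) and (6), $c\,\partial_zE_1=L_{s-1}E_1=-\alpha_0\kappa_0-S_1$ on $\Gamma_s$. Therefore

$$\vartheta_1=-\frac{S_1}{D}-\alpha_0\Big(1-\frac1c\Big),\qquad U_1^0(0,a)=\frac12\int_0^T\operatorname{tr}(G^TPG)\,dt. \tag{14}$$

Fix $N\ge1$. Let $U^{s,N}$, $E^N$ and $\vartheta^N$ be the sums up to order $N$, and put

$$\Gamma_s^N=\{z=\vartheta^N(y)\}.$$

Apply Lemma 3 to $\vartheta^N$ and $\kappa^N=\partial_z^2E^N(y,\vartheta^N)$. By (12) and Lemma 3(a), the functions

$$r_0=(E^N-h^N)|_{\zeta=0},\qquad r_1=\partial_\zeta(E^N-h^N)|_{\zeta=0}$$

are smooth, and are $O(\varepsilon^{N+1})$ with all their derivatives. Between $\Gamma_s^N$ and $\Gamma_{s+1}^N$, define

$$\mathcal V^N=U^{s,N}+\chi_s\,(h^N+r_0+r_1\zeta),\qquad \mathbf u^N=u^s, \tag{15}$$

omitting the second term for $s=0$. Then $\mathcal V^N$ is $C^{1,1}$, and $\mathcal V^N(T,\cdot)=k$. Also $\mathcal V^N-V^0$ and its gradient are $O(\varepsilon)$.

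Let $d_j(t,x)$ be the distance to the surfaces $\Gamma_s^N$ with $j(s)=j$, or $1$ if there are none. The function

$$\gamma(t,x,u)=\sum_jd_j(t,x)\,|u_j-\mathbf u_j^N(t,x)|$$

is continuous, since $d_j$ vanishes where $\mathbf u^N_j$ jumps.

**Lemma 4.** *For small $\varepsilon$, all $u\in[-1,1]^m$, and almost everywhere in a neighborhood of $\mathcal T_R$,*

$$C^{-1}\gamma-C\varepsilon^{N+1}\le\big(\partial_t+(f+Bu)\cdot\nabla+\varepsilon\mathcal A\big)\mathcal V^N\le C\gamma+C\varepsilon^{N+1}. \tag{16}$$

*Proof.* Between $\Gamma_s^N$ and $\Gamma_{s+1}^N$ we have $\mathcal L_s\mathcal V^N=O(\varepsilon^{N+1})$, by (11) and Lemma 3(c). With $\sigma^N=B^T\nabla\mathcal V^N$, the middle term of (16) is therefore

$$\sum_j(-\sigma_j^N\mathbf u_j^N)\,|u_j-\mathbf u^N_j|+O(\varepsilon^{N+1}).$$

It remains to show that $-\sigma_j^N\mathbf u_j^N$ is comparable to $d_j$, up to $O(\varepsilon^{N+1})$. Outside the boxes $\mathcal O'_s$ with $j(s)=j$, this follows from Assumption 2.

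In such a box consider

$$S^N=(L_{s-1}-L_s)\mathcal V^N=2u_j^{s-1}\sigma_j^N.$$

On $\Gamma^N_s$,

$$S^N=(\mathcal L_{s-1}-\mathcal L_s)U^{s-1,N}=-\mathcal L_sE^N+O(\varepsilon^{N+1})=O(\varepsilon^{N+1}).$$

The last equality follows from (8), (9) and (12).

For $\zeta<0$, formula (7) gives $\partial_\zeta S^N=D/c+O(\varepsilon+|z|)$. For $\zeta>0$, Lemma 3(c) gives

$$\begin{aligned}\partial_\zeta S^N&=D+(c-1)\kappa_0e^{-\eta}+O(\varepsilon+|z|)\\&=D(1-e^{-\eta})+(D/c)\,e^{-\eta}+O(\varepsilon+|z|).\end{aligned} \tag{17}$$

The constants in $O(|z|)$ depend only on the deterministic field. So, the boxes being small, $\partial_\zeta S^N$ lies between two positive constants on both sides. Integration in $\zeta$ completes the proof. ∎

## 5. Sensitivity Results

For a control $u$, let $T_R$ be the first time at which $|X-x^0|=R$, or $T$ if there is no such time. Its weighted deviation from the feedback $\mathbf u^N$ is

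$$\mathcal G^N(u)=\mathbb E\int^{T_R}\gamma(t,X(t),u(t))\,dt,$$

where the integration begins at the initial time.

**Theorem 1.** *Let Assumptions 1–3 hold, and let $G$ be any diffusion coefficient as in Section 2. For every $N\ge1$, and uniformly for initial points in $\mathcal T_r$, the following holds as $\varepsilon\to0$.*

*(a) $V^\varepsilon=\mathcal V^N+O(\varepsilon^{N+1})$. In particular,*

$$V^\varepsilon(0,a)=\sum_{i=0}^N\varepsilon^iU_i^0(0,a)+O(\varepsilon^{N+1}).$$

*(b) Every control satisfies*

$$C^{-1}\mathcal G^N(u)-C\varepsilon^{N+1}\le J^\varepsilon(u)-V^\varepsilon\le C\,\mathcal G^N(u)+C\varepsilon^{N+1}.$$

*The coefficients are determined by (11) and (12). The first sensitivity differentials of the switching surfaces and of the value are given by (14).*

By (b), a family of controls is optimal up to $O(\varepsilon^{N+1})$ if and only if it follows the surfaces $\Gamma_s^N$ in the sense that $\mathcal G^N=O(\varepsilon^{N+1})$.

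*Proof.* Fix $\varepsilon$ and mollify $\mathcal V^N$. Its second derivatives are bounded, the coefficients in (16) are Lipschitz, and $\gamma$ is continuous. Hence the mollified functions satisfy (16) everywhere in $\mathcal T_R$, up to errors which tend to zero uniformly in $(t,x,u)$. Itô's formula and passage to the limit give

$$\mathcal V^N(T_R,X(T_R))=\mathcal V^N(t,x)+M+Z,$$

where $M=\sqrt\varepsilon\int^{T_R}(\nabla\mathcal V^N)^TG\,dW$ and, with $I=\int^{T_R}\gamma\,dt$,

$$C^{-1}I-C\varepsilon^{N+1}\le Z\le CI+C\varepsilon^{N+1}. \tag{18}$$

Put $Y=k(X(T))-\mathcal V^N(t,x)-M$, and let $\Omega_0=\{\sup|w|\le\rho,\ |M|\le\rho\}$. By (4) and the boundedness of the integrand of $M$, the probability of the complement of $\Omega_0$ is smaller than any power of $\varepsilon$.

We claim that $Y$ also satisfies (18) on $\Omega_0$, with a larger constant. If $T_R=T$, then $Y=Z$. If $T_R<T$, then Lemma 2 and $\mathcal V^N=V^0+O(\varepsilon)$ give $Z\ge\rho$ and $Y\ge\rho$. By (18), $I$ is then bounded below by a positive constant. Both $I$ and $Y$ are bounded above on $\Omega_0$, the latter by Gronwall's inequality. This proves the claim.

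Now $\mathbb EM=0$, and $Y$ is bounded in $L^2$. Taking expectations, we find

$$C^{-1}\mathcal G^N(u)-C\varepsilon^{N+1}\le J^\varepsilon(u)-\mathcal V^N(t,x)\le C\mathcal G^N(u)+C\varepsilon^{N+1}. \tag{19}$$

The feedback $\mathbf u_j^N\min\{1,d_j/\varepsilon^{N+1}\}$ is Lipschitz on the tube. Extended outside the tube, it defines a control with $\mathcal G^N=O(\varepsilon^{N+1})$. Thus (19) yields (a), and then (b). ∎

Since $G$ may be degenerate, a parameter $h$ in the data can be appended to the state, with $\dot h=0$. The expansion is then uniform for $h$ near its reference value, and its coefficients are smooth in $h$.

**Corollary 1.** *Under Assumptions 1–3, suppose that up to time $T_R$ each $u_j$ follows the deterministic feedback of Lemma 1, except possibly within distance $\varepsilon$ of the surfaces $\Gamma_s$ with $j(s)=j$. Then $J^\varepsilon(u)-V^\varepsilon(0,a)=O(\varepsilon^2)$.*

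*Proof.* Take $N=1$. Then $\gamma=O(\varepsilon)$, and $\gamma$ vanishes outside the strips $|z|\le C\varepsilon$. For $|t-t_s|\le\delta$, the drift is a convex combination of $F_{s-1}$ and $F_s$. So $z(t,X)$ has a drift bounded below by some $c_0>0$.

Let $\psi'(z)=1/\cosh(\lambda z/\varepsilon)$ and $\psi(0)=0$. The drift of $\psi(z(t,X))$ is at least $(c_0-C\lambda)\psi'$, and $|\psi|\le C\varepsilon/\lambda$. Fix $\lambda$ small. Itô's formula shows that the expected time spent in each strip is $O(\varepsilon)$. Hence $\mathcal G^1=O(\varepsilon^2)$. ∎

We turn to the reduction to switching points. Let $V_\Sigma^\varepsilon$ be the infimum of (1) over the controls which equal $u^s$ on $[\tau_s,\tau_{s+1})$, where $0=\tau_0\le\tau_1\le\dots\le\tau_{\ell+1}=T$ are arbitrary stopping times. These controls may use all observations, but they keep the deterministic switching structure. Clearly $V_\Sigma^0=V^0(0,a)$.

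**Theorem 2.** *Under Assumptions 1–3, $V^\varepsilon_\Sigma$ has an asymptotic series in integer powers of $\varepsilon$, and*

$$V_\Sigma^\varepsilon-V^\varepsilon(0,a)=\varepsilon^2\sum_{s=1}^\ell\frac{|G(t_s,x^0(t_s))^Tv_s|^4}{8D_s^2\Delta_s}+O(\varepsilon^3). \tag{20}$$

*Proof. Step 1: the series.* Solve (11) and (12) with $K=Q=0$. This is the smooth-fit condition of optimal stopping (cf. Beneš *et al.*, 1980). Mark the resulting series by a tilde.

The coefficients of orders $0$ and $1$ of $U^s$ do not change. By (13),

$$\partial_zE_1=-\kappa_0\tilde\vartheta_1,\qquad \tilde\vartheta_1=\vartheta_1+\alpha_0.$$

At order two, the first condition in (12) reads

$$E_2+\vartheta_1\partial_zE_1+\tfrac12\kappa_0\vartheta_1^2=\alpha_0^2\kappa_0.$$

Its counterpart for $\tilde E_2,\tilde\vartheta_1$ has right-hand side zero. Subtraction gives, on $\Gamma_s$,

$$\tilde E_2-E_2=-\tfrac12\alpha_0^2\kappa_0=\alpha_0^2D/(2c).$$

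By (11), $\tilde U_2^s-U_2^s$ is constant along the $s$-th arc. In view of (5), its value at $(0,a)$ is the sum in (20). It remains to prove that $V_\Sigma^\varepsilon=\tilde U^{0,N}(0,a)+O(\varepsilon^{N+1})$.

*Step 2: functions for each mode.* Put $\tilde{\mathcal V}^\ell=\tilde U^{\ell,N}$. For $1\le s\le\ell$, use $\zeta=z-\tilde\vartheta^N(y)$, and let $r_0,r_1=O(\varepsilon^{N+1})$ be the values of $\tilde E^N$ and $\partial_\zeta\tilde E^N$ at $\zeta=0$. On the part of $\mathcal T_R$ with $t_{s-1}-\delta\le t\le t_s+\delta$, define

$$\tilde{\mathcal V}^{s-1}=\begin{cases}\tilde U^{s-1,N}-\chi_s(r_0+r_1\zeta)&\text{before }\{\zeta=0\},\\ \tilde U^{s,N}&\text{after }\{\zeta=0\}.\end{cases}$$

This function is $C^{1,1}$. We claim that

$$\tilde{\mathcal V}^{s-1}\le\tilde{\mathcal V}^s\ \text{ for }|t-t_s|\le\delta,\qquad \mathcal L_{s-1}\tilde{\mathcal V}^{s-1}\ge-C\varepsilon^{N+1}\ \text{ a.e.} \tag{21}$$

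The first inequality holds because the difference vanishes for $\zeta\ge0$, is $C^1$, and has a negative second $\zeta$-derivative for $\zeta<0$.

Before the surface, $\mathcal L_{s-1}\tilde{\mathcal V}^{s-1}=O(\varepsilon^{N+1})$. After it, this function equals $\mathcal L_{s-1}\tilde U^{s,N}$, whose $\zeta$-derivative is close to $D>0$. Its value at $\zeta=0$ is

$$-\varepsilon\alpha\,\partial_\zeta^2\tilde E^N+O(\varepsilon^{N+1})\ge-C\varepsilon^{N+1}.$$

This proves (21).

*Step 3: verification.* Given stopping times $\tau_s$, apply Itô's formula to the function of the current mode, mollifying as before. Stop as soon as $X$ leaves the tube or one of the conditions $|\tau_s-t_s|\le\delta$ is violated. Let $M$ be the martingale term up to that time. If no stopping occurs, (21) gives

$$k(X(T))\ge\tilde U^{0,N}(0,a)+M-C\varepsilon^{N+1}. \tag{22}$$

Only the vector $(t_1,\dots,t_\ell)$ produces the control $u^0$. Thus the compactness argument of Lemma 2 provides $\rho'>0$ such that, if stopping occurs and $\sup|w|\le\rho'$, then $k(X(T))\ge V^0(0,a)+3\rho'$. For small $\varepsilon$, (22) therefore holds whenever $\sup|w|,|M|\le\rho'$. Taking expectations gives the lower bound.

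For the upper bound, let $\tau_s$ be the first time in $[t_s-\delta,t_s+\delta]$ at which the process reaches $\{\zeta\ge0\}$, or $t_s+\delta$ if there is none. If $\sup|w|$ and $\varepsilon$ are small, transversality and induction on $s$ show that $X$ stays near $x^0$ and hits each surface near $t_s$. The mode functions agree at these points, and their residuals up to these points are $O(\varepsilon^{N+1})$. So (22) is an equality up to $O(\varepsilon^{N+1})$, and (4) completes the proof. ∎

Thus the deterministic switching structure is strictly suboptimal for all small $\varepsilon>0$ as soon as one of the vectors $G^Tv_s$ is nonzero.

For nondegenerate noise we can also describe the exact optimal feedback $-\operatorname{sign}\sigma^\varepsilon$, where $\sigma^\varepsilon=B^T\nabla V^\varepsilon$.

**Theorem 3.** *Let Assumptions 1–3 hold. Suppose that $GG^T\succ0$ along $x^0$ and that $v_s\ne0$ for all $s$. Then there is $r'>0$ such that, for every $N$ and all small $\varepsilon>0$:*

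*(a) In $\mathcal T_{r'}$, $-\operatorname{sign}\sigma_j^\varepsilon=\mathbf u_j^N$ wherever $d_j\ge C\varepsilon^{N+1}$.*

*(b) In a neighborhood of $(t_s,x^0(t_s))$ independent of $\varepsilon$, the zero set of $\sigma^\varepsilon_{j(s)}$ is a single graph over the hyperplane orthogonal to $(0,v_s)$. It is continuous in $t$ and $C^1$ in the remaining variables.*

*Proof.* Shrink the neighborhoods so that $GG^T$ is uniformly positive definite and $\alpha$ is bounded away from zero. The value function is a continuous viscosity solution of

$$\partial_tV+f\cdot\nabla V-\sum_j|B_j\cdot\nabla V|+\varepsilon\mathcal AV=0,\qquad V(T,\cdot)=k$$

(Fleming and Soner, 2006). On small cylinders it coincides, by comparison, with the classical solution of the Dirichlet problem.

Rescale both $t$ and $x$ by $\varepsilon$. The equation becomes uniformly parabolic, with bounded coefficients and a Lipschitz gradient term. The local $W^{2,1}_q$ and Schauder estimates (Ladyzhenskaya *et al.*, 1968) apply, up to the smooth terminal data. On a smaller tube they give

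$$\|V^\varepsilon(t,\cdot)\|_{C^{2,1/2}}\le C\varepsilon^{-5/2}.$$

On each side of $\Gamma_s^N$, the function $\mathcal V^N$ has $C^3$ norm $O(\varepsilon^{-1})$. For fixed $t$, both sides satisfy a uniform cone condition, because $v_s\neq0$. Interpolation with Theorem 1(a) gives, on each side,

$$\|(V^\varepsilon-\mathcal V^N)(t,\cdot)\|_{C^2}\le C\varepsilon^{(N+1)/5-2}.$$

Use this with a much larger order $N'$ in place of $N$. The proof of Lemma 4 yields (a), since $\vartheta^{N'}-\vartheta^N=O(\varepsilon^{N+1})$.

Moreover, $\partial_yS^{N'}=O(\varepsilon+|z|)$, while $\partial_\zeta S^{N'}$ is bounded below by (7) and (17). As $\nabla z=v_s/D_s$ at the switching point, the derivative of $\sigma^\varepsilon_{j(s)}$ in the direction $v_s$ does not vanish on a fixed neighborhood. Together with the sign change in (a), this proves (b). ∎

## 6. A Double Switching Point

For deterministic semilinear problems, simultaneous switchings do not affect the differentiability of the switching points (Felgenhauer, 2004). Under noise they can destroy the power series.

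On the time interval $[-1,1]$, consider

$$dX=(u_1+u_2)\,dt+\sqrt\varepsilon\,dW,\quad X(-1)=0,\qquad J^\varepsilon=\mathbb E\Big[\tfrac12X(1)^2-\int_{-1}^1t(u_1+2u_2)\,dt\Big].$$

An extra state brings this to the form (1)–(3), with linear dynamics. For $\varepsilon=0$ the unique optimum is $u_1=u_2=\operatorname{sign}t$. The switching functions $-t$ and $-2t$ have simple zeros, and

$$\phi=2(\tau_1+\tau_2)^2+\tau_1^2+2\tau_2^2-3.$$

So all assumptions hold, except that the two components switch together.

**Proposition 1.** *In this example,*

$$V^\varepsilon(-1,0)=-3+\frac58\,\varepsilon-\frac{5}{192\sqrt{2\pi}}\,\varepsilon^{3/2}+O(\varepsilon^{19/12}).$$

*Proof.* The derivative $q=\partial_xV^0$ is the unique root of

$$q=x+\sum_{j=1}^2\int_t^1\operatorname{sign}(jt'-q)\,dt'.$$

It is $1$-Lipschitz in $x$ and constant along optimal trajectories. For $|q|<1$,

$$\partial_x^2V^0=\Big(1+\sum_{j:\ jt<q}2/j\Big)^{-1}.$$

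Along an optimal trajectory starting at time $-1$ from $x=4q$, $|q|<1$, the integral of $\partial^2_xV^0$ is thus $\frac54+\Psi(q)$, where

$$\Psi(q)=-\tfrac{17}{24}\,q\quad(q\ge0),\qquad \Psi(q)=-\tfrac12\,q\quad(q\le0).$$

Let $q_t=q(t,X(t))$. Itô's formula for $C^{1,1}$ functions and nondegenerate noise (Krylov, 1980) gives

$$J^\varepsilon(u)=-3+\mathbb EI+\frac\varepsilon2\,\mathbb E\int_{-1}^1\partial_x^2V^0(t,X)\,dt, \tag{23}$$

$$I=\int_{-1}^1\sum_j\big(|jt-q_t|-(jt-q_t)u_j\big)\,dt\ge0.$$

We estimate the last integral in (23) pathwise. Normalize $W(-1)=0$, and let $b$ be $\sqrt\varepsilon$ times the $C^{1/3}$ norm of $W$. The path $\bar X=X-\sqrt\varepsilon(W-W(0))$ is the noiseless trajectory of $u$ from $\sqrt\varepsilon W(0)$. Let $u^*$ be the deterministic optimal control from this point, and $q^*$ its adjoint. Put

$$\bar q_t=q(t,\bar X(t)),\qquad \xi=\|u-u^*\|_{L^1},\qquad \lambda=\xi+2b.$$

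Then $|\bar q_t-q^*|\le\xi$ and $|q_t-\bar q_t|\le b|t|^{1/3}$. All of $|q_t|,|\bar q_t|,|q^*|$ are at most $\lambda$.

Let $\bar I$ be defined like $I$, with $\bar q$ in place of $q$. It is the deterministic excess cost of $u$ over $u^*$. By convexity,

$$\bar I\ge\int\sum_j|jt-q^*|\,|u_j-u_j^*|\,dt\ge C^{-1}\xi^2.$$

For $|t|\ge2\lambda$, the integrand of $\bar I$ is at most three times that of $I$. For $|t|\le2\lambda$, the two differ by at most $Cb\lambda^{1/3}$. Hence $\xi^2\le CI+Cb\lambda^{4/3}$, and Young's inequality gives

$$\xi\le C\big(\sqrt I+b^{7/6}+b^{3/2}\big).$$

Suppose that $\lambda<1$. The values of $\partial_x^2V^0$ along $X$ and along the trajectory of $u^*$ differ only when some $jt$ lies between $q_t$ and $q^*$. Such times have measure at most $C(\xi+b\lambda^{1/3})$. Consequently,

$$\Big|\int_{-1}^1\partial_x^2V^0(t,X)\,dt-\frac54-\Psi\Big(\frac{\sqrt\varepsilon\,W(0)}4\Big)\Big|\le C\big(\sqrt I+b^{7/6}+b^{3/2}\big).$$

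For $\lambda\ge1$ this bound is trivial.

Insert it into (23), and use

$$\mathbb E(b^{7/6}+b^{3/2})=O(\varepsilon^{7/12}),\qquad \mathbb E\,\Psi\Big(\frac{\sqrt\varepsilon\,W(0)}4\Big)=-\frac{5\sqrt\varepsilon}{96\sqrt{2\pi}}.$$

The lower bound follows from $I-C\varepsilon\sqrt I\ge-C\varepsilon^2$. The upper bound follows by taking $u_j=\operatorname{sign}(jt-q_t)$. This feedback has a weak solution by Girsanov's theorem, and it gives $I=0$. ∎
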